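# The Exact Long-Horizon Safety Margin of Wasserstein Distributionally Robust Control with Learned Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end distributionally robust control (DRC) learns the Mahalanobis metric of a Wasserstein ball in order to reduce conservatism. We ask how much conservatism any such procedure can remove while the ball still contains the true distribution. We measure conservatism by the margin that a type-1 ball, centered at $N$ sampled disturbance trajectories of length $T$, adds to a joint CVaR constraint. For i.i.d. disturbances with bounded covariance, a stable time-invariant policy with transfer matrix $G$, and $T\ll N\le\exp(T^{6/5})$, we prove that the optimal margin is $(1+o(1))\sqrt T\,\Psi_{(\log N)/T}(G)$, where $\Psi$ is an explicit water-filling functional. The lower bound holds under Gaussian noise for all data-dependent metrics and radii simultaneously. The upper bound is attained by a deterministic design and needs no tail assumption. For one constraint, the isotropic margin is governed by the $\mathcal H_2$ norm of $G$. The best metric replaces it by the $\mathcal H_1$ norm when $\log N=o(T)$, and by the geometric mean of the gain when $\log N\gg T$. For state constraints, we also prove a Bode-type lower bound that no combination of learned metric and causal affine feedback can beat. It is attained when deadbeat feedback of the constrained outputs exists. For an uncontrolled integrator and polynomial $N\ge T^2$, the best metric lowers the margin from $\sqrt2\,T$ to $(\sqrt2/\pi)\sqrt T\log T$.

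## 1 Introduction

Wasserstein DRC enforces its constraints for every distribution near the empirical one. If the ambiguity set contains the true distribution, the constraints hold out of sample [2]. The price is a tightening that grows with the radius and with the sensitivity of the constraints to the disturbance.

Several works adapt the geometry of the set to the task [3, 4, 5]. Wu, Ning and Shi [1] learn a weighted norm $\|\Lambda\,\cdot\|$ on disturbance trajectories from closed-loop performance, and preserve coverage by multiplying an isotropic radius by $\sigma_{\max}(\Lambda)$. Ohnemus et al. [3] impose coverage through a bootstrap, for which they give no guarantee.

These works leave the potential of the approach undetermined. The radius rule of [1] produces a superset of the isotropic ball, so it never relaxes the constraint. General concentration bounds [6, 7] do not involve the plant, and their constants are not sharp. This leads to the following question: *over all metrics, all valid radii and all ways of learning them, what is the smallest possible tightening?*

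There are three difficulties. First, a learned metric has order $T^2$ parameters and depends on the samples that center the ball, so a lower bound must hold for all metrics at once. Second, a sharp radius must hold without knowledge of the disturbance law. Third, a bounded margin requires superexponential sample sizes, beyond the fixed-rate regime of standard coding theorems.

In this paper, we treat the samples as a codebook of rate $(\log N)/T$ and let the metric allocate this rate across frequencies. Several ingredients are known. Transport to an empirical measure is related to source coding with a prescribed output law [8], and our coverage proof uses soft covering [12]. The Gaussian rate function and its water-filling for a *fixed* distortion appear in [9, 10]. Gaussian extremality for self-couplings is due to Zou, Chen, Özgür and Wang [11]. At rate zero, our optimization reduces to a factorization problem from differential privacy, where the $\mathcal H_1$ norm and square-root factorizations also occur [13, 14, 15]. To our knowledge, the optimal margin and its dependence on feedback have not been determined before.

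The contributions are as follows.

- For Gaussian noise, we prove a finite-horizon lower bound that holds simultaneously for all learned metrics, radii and affine policies (Theorem 1).
- For stable time-invariant policies and $T\ll N\le\exp(T^{6/5})$, we find the optimal long-horizon margin, including its constant. We construct a design that attains it for all i.i.d. disturbances with bounded covariance (Theorem 2).
- For state constraints, we prove a limit on what the metric and causal affine feedback can achieve together (Theorem 3).

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm. For a matrix $X$ with $d$ columns, $\sigma(X)$ lists the $d$ eigenvalues of $(X^*X)^{1/2}$. For a probability vector $\alpha$, $D_\alpha=\operatorname{diag}(\sqrt{\alpha_j})$. Scalar functions act on symmetric matrices through their eigenvalues. Frequency integrals use the measure $d\omega/2\pi$ on $[-\pi,\pi]$. For a row-valued transfer function, $\|G\|_p=(\int\|G(e^{i\omega})\|^p)^{1/p}$ and $\mathsf M(G)=\exp\int\log\|G(e^{i\omega})\|$. Positive constants $c,c'$ may change between lines and do not depend on $T$, $N$ or the disturbance law.

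## 2 Problem Formulation

### 2.1 System dynamics and constraints

Consider the system and the $q$ constraints

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad F_xx_t+F_uu_t+f\le0,\quad 1\le t\le T .$$

The disturbances $w_t\in\mathbb R^n$ are i.i.d. with law $\mu\in\mathcal P$, where $\mathcal P$ is the class of laws with covariance $\preceq I$. A general covariance bound reduces to this one by a change of coordinates. Put $d=nT$ and $\mathbb P=\mu^{\otimes T}$. Let $\widehat{\mathbb P}_N$ be the empirical distribution of $N$ independent trajectories $y_1,\dots,y_N\sim\mathbb P$.

Under a causal affine policy $u_t=v_t+\sum_{s<t}M_{t,s}w_s$, the stacked constraints read

$$g(\mathbf w):=\max_i(\Phi\mathbf w+\mathbf b)_i\le0 .$$

The matrix $\Phi=\Phi(\mathbf M)\in\mathbb R^{qT\times d}$ is block lower triangular.

### 2.2 The anisotropic controller and its margin

For $\Lambda\succ0$, let $W^\Lambda$ be the type-1 Wasserstein distance with cost $\|\Lambda(x-y)\|$. Let $\mathbb B^\Lambda_\varepsilon$ be its ball of radius $\varepsilon$ around $\widehat{\mathbb P}_N$, with unrestricted support. Eliminating the auxiliary variables in [1, Theorem 2] (see also [2]) writes the robust CVaR constraint at risk level $\eta$ as

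$$\mathrm{CVaR}^{\widehat{\mathbb P}_N}_{1-\eta}(g)+\frac m\eta\le0,\qquad m:=\varepsilon\,\|\Phi\Lambda^{-1}\|_{2,\infty}.\tag{1}$$

We call $m$ the *margin*. The rule $\varepsilon=\sigma_{\max}(\Lambda)\varepsilon_0$ of [1] gives $m\ge\varepsilon_0\|\Phi\|_{2,\infty}$, which is the margin of the isotropic ball. We allow arbitrary radii.

**Definition 1 (Optimal margin).** A sequence $m_T$ is the optimal margin of a class of designs if both conditions below hold as $T\to\infty$.

- **(L)** Let $\mu=\mathcal N(0,I)$ and $\delta>0$. With probability tending to one, every design in the class with $\mathbb P\in\mathbb B^\Lambda_\varepsilon$ has $m\ge(1-\delta)m_T$.
- **(U)** There are deterministic designs in the class with $m\le(1+o(1))m_T$ and $\inf_{\mu\in\mathcal P}\Pr\{\mathbb P\in\mathbb B^\Lambda_\varepsilon\}\to1$.

Condition (L) covers every learning rule, even one that knows $\mu$. The long-horizon results use the following assumptions.

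**Assumption 1 (Stable time-invariant policy).** $\Phi=\Phi_T$ has blocks $\mathsf C\mathsf A^{t-s}\mathsf B$ for $t\ge s$, where $\mathsf A$ is Schur stable and $G(z)=\mathsf C(I-z\mathsf A)^{-1}\mathsf B\not\equiv0$. These matrices do not depend on $T$.

For example, a stabilizing feedback $u_t=Kx_t+v_t$ gives $\mathsf A=A+BK$, $\mathsf B=I$ and $\mathsf C=F_x+F_uK$.

**Assumption 2 (Sample size).** $N/T\to\infty$ and $\log N\le T^{6/5}$.

Throughout, $R=(\log N)/T$.

## 3 The Finite-Horizon Limit of Metric Learning

### 3.1 A rate allocation problem

Define

$$\iota(s)=-\log\big(s\sqrt{1-s^2/4}\big)\quad(0<s\le\sqrt2),\qquad \iota(s)=0\quad(s>\sqrt2).$$

For $s\le\sqrt2$, this is the mutual information of a jointly Gaussian pair with unit variances and root-mean-square difference $s$. The function $\iota$ is nonincreasing and $u\mapsto\iota(e^u)$ is convex. Hence $\iota(s)$ and $\iota(\sqrt s)$ are also convex in $s$. The solution of $\iota(s)=R$ in $(0,\sqrt2]$ is

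$$s_R=\big(2-2\sqrt{1-e^{-2R}}\big)^{1/2}\in[e^{-R},\sqrt2e^{-R}].$$

It satisfies $s_Re^R\to1$ as $R\to\infty$, so $\log s_R$ is uniformly continuous in $R\ge0$.

For a bounded function $\sigma\ge0$ on a finite measure space, put

$$\psi_r(\sigma)=\inf\Big\{\int\sigma s:\ s>0,\ \int\iota(s)\le r\Big\}.$$

Vectors carry the counting measure. The functional in our main result is

$$\Psi_R(G)=\max_\alpha\ \psi_R\big(\sigma(D_\alpha G(e^{i\omega}))\big).\tag{2}$$

Here $\alpha$ ranges over probability vectors on the $q$ constraints, and the measure sums over singular values and integrates over $\omega$. For one constraint, (2) is the infimum of $\int\|G\|s$ subject to $\int\iota(s)\le R$.

**Lemma 1.** Let $h_\theta(\sigma)=\inf_{s>0}\{\sigma s+\theta\iota(s)\}$, and let $G\not\equiv0$ be stable and rational.

1. $\psi_r(\sigma)=\sup_{\theta>0}\{\int h_\theta(\sigma)-\theta r\}$.
2. $\Psi_R\ge c\,s_R$ and $\Psi_R\ge\Psi_{R+\delta}\ge\Psi_R\Psi_\delta/\Psi_0$ for $R,\delta\ge0$. Moreover, $\Psi_\delta\to\Psi_0$ as $\delta\to0$.
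3. If $q=1$, then $s_R\mathsf M(G)\le\Psi_R\le s_R\|G\|_1$. Also $\Psi_0=\sqrt2\|G\|_1$, and $e^R\Psi_R\to\mathsf M(G)$ as $R\to\infty$.

*Proof.* See Appendix A. □

The finite-horizon counterpart of (2) is

$$\Gamma_r(\Phi)=\inf\big\{\|\Lambda S\|_F\,\|\Phi\Lambda^{-1}\|_{2,\infty}:\ \Lambda,S\succ0,\ \operatorname{tr}\iota(S)\le r\big\}.\tag{3}$$

The matrix $S^2$ represents the second moment of the transport displacement.

**Lemma 2.** $\Gamma_r(\Phi)=\max_\alpha\psi_r(\sigma(D_\alpha\Phi))$, where $\alpha$ ranges over probability vectors on the rows of $\Phi$. The maximized function is concave in $\alpha$.

*Proof.* Put $V=\Lambda^{-2}$ and $X_\alpha=(\Phi^\top D_\alpha^2\Phi)^{1/2}$. Optimizing over the scale of $\Lambda$ gives

$$\Gamma_r=\inf_{S,V}\max_\alpha F,\qquad F=\tfrac12\operatorname{tr}(SV^{-1}S)+\tfrac12\operatorname{tr}(X_\alpha^2V).$$

The feasible set is convex, and $F$ is convex in $(S,V)$ and affine in $\alpha$. By Sion's minimax theorem we may exchange the two operations, and $\inf_{S,V}F$ is concave in $\alpha$.

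Fix $\alpha$ and work in an eigenbasis of $X_\alpha$, with eigenvalues $\sigma_i$. The Cauchy–Schwarz inequality gives $F\ge\sum_i\sigma_iS_{ii}$. Convexity gives $\sum_i\iota(S_{ii})\le\operatorname{tr}\iota(S)$. Hence $F\ge\psi_r(\sigma)$. Conversely, $S=\operatorname{diag}(s_i)$ and $V=\operatorname{diag}(s_i/(\sigma_i+\delta))$ give $F\le\sum_i(\sigma_i+\delta)s_i$ for every $\delta>0$. □

### 3.2 A lower bound for all learned metrics

The data enter the bound through a single statistic,

$$\Delta=\sup_{H=H^\top,\ \|H\|_F\le1}\ \frac1N\sum_{i=1}^N\big|y_i^\top Hy_i-\operatorname{tr}H\big| .$$

**Theorem 1 (Finite-horizon lower bound).** Let $\mathbb P=\mathcal N(0,I_d)$ and $p\in(0,1)$.

(a) For every realization of the data, and all $\Lambda,\varepsilon,\Phi$ with $\mathbb P\in\mathbb B^\Lambda_\varepsilon$,

$$m\ge(1-p)\,\Gamma_r(\Phi),\qquad r=\Big(\sqrt{\log(N/p)}+\frac{1+\Delta}p\Big)^2 .$$

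If $\Lambda=I$, then also $\varepsilon\ge(1-p)\sqrt d\,s_{r/d}$. Moreover, $\mathbb E\Delta\le\sqrt2+2\sqrt{d(d+1)/N}$.

(b) If the ball contains $\mathbb P$ and is centered at any distribution with at most $N$ atoms, then

$$m\ge\frac{1-p}{\sqrt2}\,\Gamma_{r'}(\Phi),\qquad r'=\log(N/p)+\sqrt d/p .$$

*Proof.* See Appendix B. □

No union bound over metrics is needed. Under Assumption 2, the bound on $\mathbb E\Delta$ gives

$$r/T-R\to0\quad\text{in probability.}\tag{4}$$

Thus the freedom to fit the metric to the data is worth only a vanishing amount of rate.

## 4 Construction of the Metric and the Radius

We split the horizon into $k$ blocks of length $\ell\sim T^{1/4}$ and design the metric on one block. In this section $T=k\ell$. Appendix F removes this restriction.

### 4.1 Reduction to a periodic block

Under Assumption 1, let $\Phi^\circ_\ell$ be the $\ell\times\ell$ block circulant with blocks $\mathsf C\mathsf A^{(t-s)\bmod\ell}(I-\mathsf A^\ell)^{-1}\mathsf B$. The discrete Fourier transform reduces it to the diagonal blocks $G(e^{2\pi ij/\ell})$. Define

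$$\mathcal Rx=\sum_{s=0}^{\ell-1}\mathsf A^{\ell-1-s}\mathsf Bx_s ,$$

and let $\Pi$ be the orthogonal projector onto the row space of $\mathcal R$. Then $\operatorname{rank}\Pi\le\dim\mathsf A$. Comparing blocks gives

$$\big((\Phi_\ell^\circ-\Phi_\ell)x\big)_t=\mathsf C\mathsf A^{t+1}(I-\mathsf A^\ell)^{-1}\mathcal Rx,\qquad 0\le t<\ell.\tag{5}$$

**Lemma 3.** Suppose Assumption 1 holds, $\ell\to\infty$, and $R_\ell\ge0$ satisfies $R_\ell/\ell\to0$. Then

$$\Gamma_{\ell R_\ell}(\Phi_\ell)\ge(1-o(1))\sqrt\ell\,\Psi_{R_\ell}(G),\qquad\Gamma_{\ell R_\ell}(\Phi^\circ_\ell)\le(1+o(1))\sqrt\ell\,\Psi_{R_\ell}(G).$$

*Proof.* See Appendix C. □

### 4.2 Statistical guarantee

For a coupling $\lambda$ of $(X,Y)$, write $\mathcal I(\lambda)$ for its mutual information and $E_\lambda=\mathbb E(X-Y)(X-Y)^\top$. The next lemma is a matrix form of the Gaussian extremality studied in [11]. We include a proof of the version that we need.

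**Lemma 4.** Let $\nu$ have covariance $\preceq I$, and let $S\succ0$. There is a coupling $\lambda$ of $\nu$ with itself such that $E_\lambda\preceq S^2$ and $\mathcal I(\lambda)\le\operatorname{tr}\iota(S)$.

*Proof.* See Appendix D. □

**Proposition 1 (Distribution-free radius).** Suppose Assumption 2 holds, and fix $\gamma\in(0,1)$. Let $L,S\succ0$ be deterministic $n\ell\times n\ell$ matrices with $\|L\|^2\le2\ell$. Suppose that either $S=\sqrt2I$ or $\operatorname{tr}\iota(S)\le\ell(R-2\gamma)$. Put

$$\Lambda=I_k\otimes L,\qquad\varepsilon=(1+N^{-1/4})\sqrt k\,\|LS\|_F+3\sqrt{2nk}\;s_R.\tag{6}$$

Then, for all sufficiently large $T$,

$$\sup_{\mu\in\mathcal P}\Pr\{\mathbb P\notin\mathbb B_\varepsilon^\Lambda\}\le N^{-1/2}+\exp(-cT^{7/20}),$$

where $c$ depends on $n$ and $\gamma$.

*Proof.* See Appendix E. □

### 4.3 Design procedure

**Algorithm 1.** Given $\gamma\in(0,1)$, put $R'=\max\{R-3\gamma,0\}$.

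1. Find $(L_0,S_0)$ attaining $\Gamma_{\ell R'}(\Phi_\ell^\circ)$ within a factor $1+1/\ell$. Scale $L_0$ so that $\|\Phi^\circ_\ell L_0^{-1}\|_{2,\infty}=1$.
2. Set $L^2=(L_0^{-2}+I/\ell)^{-1}+\sqrt\ell\,\Pi$.
3. If $R'=0$, set $S=\sqrt2I$. Otherwise, set $S^2=(S_0^{-2}+s_R^{-2}\Pi)^{-1}$.
4. Return $\Lambda$ and $\varepsilon$ from (6).

Step 1 is a convex program in $(L_0^{-2},S_0)$, by the proof of Lemma 2. The terms involving $\Pi$ control the state carried from one block to the next.

## 5 Theoretical Analysis

### 5.1 The optimal margin

**Theorem 2 (Optimal margin).** Suppose Assumptions 1 and 2 hold.

(a) The optimal margin over all metrics and radii is $\sqrt T\,\Psi_R(G)$.

(b) The optimal margin over isotropic balls is $\sqrt{nT}\,s_{R/n}\max_j\|G_j\|_2$, where $G_j$ is the $j$th row of $G$.

*Proof.* See Appendix F. □

Lemma 1 gives the two extreme regimes explicitly.

**Corollary 1.** Under Assumptions 1 and 2 with $q=1$, the optimal margins are as follows.

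| Sample size | Isotropic metric | Best metric |
|---|---|---|
| $\log N=o(T)$ | $\sqrt{2nT}\,\lVert G\rVert_2$ | $\sqrt{2T}\,\lVert G\rVert_1$ |
| $\log N/T\to\infty$ | $\sqrt{nT}\,\lVert G\rVert_2\,N^{-1/(nT)}$ | $\sqrt T\,\mathsf M(G)\,N^{-1/T}$ |

In particular, for fixed $a>0$, the best metric reaches the constant margin $\mathsf M(G)/a$ with $N=\lceil(a\sqrt T)^T\rceil$ trajectories. The isotropic metric reaches $\|G\|_2/a$ with $N=\lceil(a\sqrt{nT})^{nT}\rceil$.

**Remark 1.** By the Kolmogorov–Szegő formula, $\mathsf M(G)$ is the one-step prediction error of the constrained output under unit white noise. This is the benchmark of minimum-variance control [16]. With abundant data, the metric alone therefore replaces the standard deviation of the output by that of its innovations.

### 5.2 The joint limit of metric and feedback

We now allow the policy to be learned as well. It may be time varying, and no stability is assumed.

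**Theorem 3 (Bode-type limit).** Let $F_u=0$ and $F_x=C\ne0$. For every causal affine policy and every $r\ge0$,

$$\Gamma_r(\Phi(\mathbf M))\ge\sqrt T\,\Psi_{r/T}(C),\tag{7}$$

where $C$ is regarded as a constant transfer matrix. Under Assumption 2, condition (L) therefore holds with $m_T=\sqrt T\,\Psi_R(C)$ over all designs $(\Lambda,\varepsilon,\mathbf M)$. If $C(A+BK)=0$ for some $K$, this is the optimal margin over all such designs.

*Proof.* By causality, every diagonal block of $\Phi(\mathbf M)$ equals $C$. Fix $\alpha$ with $D_\alpha C\neq0$, and take a reduced singular value decomposition $D_\alpha C=U\Sigma V^\top$. Put $X=(I_T\otimes D_\alpha)\Phi$.

The square matrix $(I_T\otimes U^\top)X(I_T\otimes V)$ is lower triangular, with diagonal $I_T\otimes\Sigma$. Its singular values are at most those of $X$.

The function $h_\theta$ is nondecreasing. Also,

$$h_\theta(e^u)=\inf_v\{e^{u+v}+\theta\iota(e^v)\}$$

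is convex in $u$, being a partial infimum of a jointly convex function. For such functions $h$, Weyl's majorant theorem [18, Theorem II.3.6] states that the sum of $h$ over the singular values of a square matrix is at least its sum over the moduli of the eigenvalues. Thus

$$\sum_ih_\theta(\sigma_i(X))\ge T\operatorname{tr}h_\theta(\Sigma).$$

Apply Lemma 2 with the row weights $\alpha_j/T$, and then Lemma 1(1). Maximizing over $\alpha$ proves (7).

Condition (L) follows from Theorem 1(a), (4) and Lemma 1(2). If $C(A+BK)=0$, the feedback $u_t=Kx_t+v_t$ gives $G\equiv C$, and Theorem 2 supplies (U). □

For one constraint, $\Psi_R(C)=s_R\|C\|$. Combining (7) with Theorem 1(b) at $p=1/2$ gives, under standard Gaussian noise and for all $T$ and $N$,

$$m\ge\frac{e^{-2\sqrt{n/T}}}{2\sqrt2}\,\|C\|\sqrt T\,(2N)^{-1/T}.$$

A bounded margin thus requires at least $(c\sqrt T)^T/2$ atoms, however the metric, the feedback and the atoms are chosen.

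**Remark 2.** These limits concern Mahalanobis balls on trajectories that contain the true distribution. They do not apply to other transport costs, to product ambiguity sets, or to guarantees that dispense with coverage [17]. They also do not bound the closed-loop cost optimized in [1].

## 6 Case Study

Both examples are evaluated analytically, with unit noise covariance. They describe long horizons, rather than the five-step experiments of [1].

### 6.1 A two-state plant

Take the plant of [1, Section 6.1], with only the constraint on its first state:

$$A=\begin{bmatrix}0.95&-0.02\\0&0.2\end{bmatrix},\qquad B=\begin{bmatrix}0.5\\-0.01\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$

Without feedback,

$$G(z)=\frac1{1-0.95z}\begin{bmatrix}1&\dfrac{-0.02z}{1-0.2z}\end{bmatrix}.$$

On the unit circle, the norm of the bracket lies in $[1,1.0004]$. For $0\le a<1$, the scalar function $(1-az)^{-1}$ has $\mathcal H_2$ norm $(1-a^2)^{-1/2}$ and geometric mean one. Its $\mathcal H_1$ norm is the reciprocal of the arithmetic–geometric mean of $1+a$ and $1-a$. Hence $\|G\|_2\approx3.20$, $\|G\|_1\approx1.65$ and $\mathsf M(G)\approx1.00$.

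The gain $K=[-1.9\ \ 0.04]$ satisfies $C(A+BK)=0$. The values of $m_T/\sqrt T$ under Assumption 2 are as follows.

| Policy | Metric | $\log N=o(T)$ | $\log N/T\to\infty$ |
|---|---|---|---|
| No feedback | Isotropic | $6.41$ | $4.53\,N^{-1/(2T)}$ |
| No feedback | Best | $2.33$ | $1.00\,N^{-1/T}$ |
| Deadbeat | Isotropic | $2.00$ | $1.41\,N^{-1/(2T)}$ |
| Best affine | Best | $1.41$ | $1.00\,N^{-1/T}$ |

With few data, the metric reduces the open-loop margin by a factor of about $2.75$. With abundant data, it leaves almost nothing for feedback to improve.

### 6.2 Inventory control

An inventory with precommitted orders is an integrator, so Assumption 1 fails. The benefit of the metric is then unbounded.

**Proposition 2.** Let $n=q=1$, and let $\Phi$ be the lower triangular all-ones matrix. Suppose $N\ge T^2$ and $\log N\le T^{o(1)}$. The optimal margin is $\sqrt2\,T$ over isotropic balls and $(\sqrt2/\pi)\sqrt T\log T$ over all metrics.

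*Proof.* See Appendix G. □

## 7 Conclusion

Under Assumptions 1 and 2, the smallest margin compatible with coverage is a water-filling functional of the closed-loop frequency response. A deterministic metric attains it, and fitting the metric to the data cannot improve its leading term under Gaussian noise. For state constraints, causality limits what metric and feedback can achieve together. The sharp constant for $N=O(T)$ and the joint optimum for plants without deadbeat feedback remain open.

## Appendix A. Proof of Lemma 1

We may always restrict to $s\le\sqrt2$. Thus $h_\theta$ is nondecreasing and $\sqrt2$-Lipschitz, and $h_\theta(0)=0$.

**Part 1.** The inequality "$\ge$" is weak duality. For the converse, let $r,\delta>0$. The minimizer $s$ of $(\sigma+\delta)s+\theta\iota(s)$ solves $-\iota'(s)=(\sigma+\delta)/\theta$. It depends continuously on $\theta$. It tends uniformly to $0$ as $\theta\to0$, and to $\sqrt2$ as $\theta\to\infty$. Choose $\theta$ with $\int\iota(s)=r$. Then

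$$\psi_r(\sigma)\le\int(\sigma+\delta)s=\int h_\theta(\sigma+\delta)-\theta r .$$

Let $\delta\to0$, using the Lipschitz bound. For $r=0$, use $h_\theta(\sigma)\uparrow\sqrt2\sigma$ as $\theta\to\infty$.

**Part 3.** If $\int\iota(s)\le R$, convexity of $\iota(e^u)$ gives $\exp\int\log s\ge s_R$. The arithmetic–geometric mean inequality then gives $\int\|G\|s\ge s_R\mathsf M(G)$. The choice $s\equiv s_R$ proves the upper bound, and $R=0$ forces $s\equiv\sqrt2$.

For the limit, put $\mathsf M_\delta=\exp\int\log(\|G\|+\delta)$. The choice $s=e^{-R+\delta}\mathsf M_\delta/(\|G\|+\delta)$ has rate $R-\delta+o(1)$ as $R\to\infty$. Its cost is at most $e^{-R+\delta}\mathsf M_\delta$. Finally, $\mathsf M_\delta\downarrow\mathsf M(G)$.

**Part 2.** Concentrating $\alpha$ on a nonzero row $G_j$ gives $\Psi_R\ge s_R\mathsf M(G_j)$. Here $\mathsf M(G_j)>0$ because $G_j$ is rational.

If $s_1,s_2$ have rates $R_1,R_2$, then $s_1^ts_2^{1-t}$ has rate at most $tR_1+(1-t)R_2$. By Hölder's inequality, $\psi_R$ is log-convex in $R$, and so is $\Psi_R$. This gives $\Psi_{R+\delta}/\Psi_R\ge\Psi_\delta/\Psi_0$.

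By Part 1, $\Psi_R$ is a supremum of affine functions of $R$. It is thus lower semicontinuous and nonincreasing, and hence right-continuous. □

## Appendix B. Proof of Theorem 1

For a symmetric matrix $0\preceq\rho\prec I$, let $\kappa_\rho(\cdot,y)$ be the density of $\mathcal N(\rho y,I-\rho^2)$ relative to $\mathcal N(0,I)$. Direct expansion gives Mehler's formula

$$\log\kappa_\rho(x,y)=J-(x-y)^\top Q(x-y)+x^\top Hx+y^\top Hy,\tag{8}$$

where

$$J=-\tfrac12\log\det(I-\rho^2),\qquad Q=\tfrac12\rho(I-\rho^2)^{-1},\qquad H=\tfrac12\rho(I+\rho)^{-1}.$$

Note that $\|H\|_F^2\le\frac14\operatorname{tr}\rho^2\le J/2$.

**Conditioning.** Let $(X,Y)$ be an optimal coupling of $\mathbb P$ and the center of the ball. By Markov's inequality, the event $\{\|\Lambda(X-Y)\|\le\varepsilon/(1-p)\}$ has probability at least $p$. Let $\mathbb E'$ denote expectation conditional on this event, and put

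$$S^2=\mathbb E'(X-Y)(X-Y)^\top .$$

This matrix is positive definite, since $X$ has a density and $Y$ takes finitely many values. Moreover,

$$(1-p)\|\Lambda S\|_F\le\varepsilon.\tag{9}$$

Let $\kappa>0$ satisfy $\mathbb E\kappa(X,y)=1$ for every fixed $y$. Jensen's inequality and a sum over the atoms give

$$\mathbb E'\log\kappa(X,Y)\le\log\Big(\frac1p\sum_{\text{atoms }y}\mathbb E\kappa(X,y)\Big)\le\log\frac Np.\tag{10}$$

**Part (a).** Take $\kappa=\kappa_\rho$, where $\rho$ is the positive part of $I-S^2/2$. Then $J=\operatorname{tr}\iota(S)$ and $\operatorname{tr}(QS^2)=2\operatorname{tr}H$. By (8),

$$\mathbb E'\log\kappa_\rho=J+\mathbb E'(X^\top HX-\operatorname{tr}H)+\mathbb E'(Y^\top HY-\operatorname{tr}H).$$

Since $\operatorname{Var}(X^\top HX)=2\|H\|_F^2$, the right side is at least $J-(\sqrt2+\Delta)\|H\|_F/p$. Now (10) gives

$$J\le\log(N/p)+\sqrt J\,(1+\Delta)/p ,$$

and hence $J\le r$. The pair $(\Lambda,S)$ is feasible in (3), so (9) proves the bound on $m$. Convexity of $\iota(\sqrt{\cdot})$ gives $\|S\|_F\ge\sqrt d\,s_{r/d}$, which proves the isotropic bound.

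For independent random signs $\epsilon_i$, symmetrization and the contraction inequality for the absolute value give

$$\mathbb E\Delta\le\sqrt2+2\,\mathbb E\Big\|\frac1N\sum_i\epsilon_i(y_iy_i^\top-I)\Big\|_F .$$

The claim follows from $\mathbb E\|y_1y_1^\top-I\|_F^2=d(d+1)$.

**Part (b).** In an eigenbasis of $S$, take

$$\kappa(x,y)=\prod_{i:\,s_i<1}s_i^{-1}\exp\Big(\frac{x_i^2}2-\frac{(x_i-y_i)^2}{2s_i^2}\Big).$$

Then (10) yields

$$\sum_{s_i<1}\log(1/s_i)\le\log(N/p)-\tfrac12\mathbb E'\sum_{s_i<1}(X_i^2-1)\le r'.$$

We have $\iota(\sqrt2s)\le\log(1/s)$ for $s<1$, and $\iota(\sqrt2s)=0$ otherwise. Thus $(\Lambda,\sqrt2S)$ is feasible in (3) at rate $r'$. Apply (9). □

## Appendix C. Proof of Lemma 3

Write $R$ for $R_\ell$, and put $\bar\sigma=\sup_\omega\|G(e^{i\omega})\|$. Fix a probability vector $\alpha$ on the $q$ constraints. Let $\mathsf n(u,\omega)$ count the singular values of $D_\alpha G(e^{i\omega})$ exceeding $u>0$.

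As a function of $\omega$, this count can change only at zeros of

$$z\mapsto\det\big(u^2I-G(1/z)^\top D_\alpha^2G(z)\big).$$

This rational function has degree bounded independently of $u$ and $\alpha$. It is nonzero at $z=1$ for all but finitely many $u$. For the remaining $u$, the count has boundedly many jumps, so

$$\Big|\sum_{j=0}^{\ell-1}\mathsf n(u,2\pi j/\ell)-\ell\int\mathsf n(u,\omega)\Big|\le c .$$

The sum counts the singular values of $(I_\ell\otimes D_\alpha)\Phi_\ell^\circ$ exceeding $u$. By (5), replacing $\Phi^\circ_\ell$ with $\Phi_\ell$ changes this count by at most $\dim\mathsf A$. All counts vanish for $u\ge\bar\sigma$.

Integrate against $dh_\theta(u)$. For both $X=(I_\ell\otimes D_\alpha)\Phi_\ell$ and $X=(I_\ell\otimes D_\alpha)\Phi_\ell^\circ$, we obtain

$$\Big|\sum_ih_\theta(\sigma_i(X))-\ell\int\sum_ah_\theta(\sigma_a(D_\alpha G))\Big|\le c\,h_\theta(\bar\sigma)\le c\,(\bar\sigma s_R+\theta R).\tag{11}$$

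In Lemma 2, the weights $\alpha_j/\ell$ are admissible for $\Phi_\ell$. For $\Phi_\ell^\circ$, weights of this form are optimal, because the objective is concave and invariant under cyclic shifts of time. Hence Lemma 1(1) and (11) give, for large $\ell$,

$$\frac{\Gamma_{\ell R}(\Phi_\ell)}{\sqrt\ell}\ge\Psi_{R+cR/\ell}-\frac{c's_R}\ell,\qquad\frac{\Gamma_{\ell R}(\Phi^\circ_\ell)}{\sqrt\ell}\le\Psi_{R-cR/\ell}+\frac{c's_R}\ell .$$

Lemma 1(2) completes the proof. □

## Appendix D. Proof of Lemma 4

First let $\nu$ be finitely supported and, without loss of generality, centered. Given $Q\succeq0$, choose $\rho,J,H$ as in (8). The function

$$\phi\mapsto2\sum_x\nu(x)\phi(x)-\sum_{x,y}\nu(x)\nu(y)e^{\phi(x)+\phi(y)-(x-y)^\top Q(x-y)}$$

attains its maximum, because the diagonal terms force it to $-\infty$ at infinity. At a maximizer, the summands of the double sum define a self-coupling $\lambda$ of $\nu$. It satisfies

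$$\mathcal I(\lambda)+\operatorname{tr}(QE_\lambda)=2\sum_x\nu(x)\phi(x).$$

Composing two Gaussian transitions gives $\kappa_\rho(x,y)=\mathbb E[\kappa_{\sqrt\rho}(Z,x)\kappa_{\sqrt\rho}(Z,y)]$, with $Z\sim\mathcal N(0,I)$. Hence $\sum_{x,y}a_xa_y\kappa_\rho(x,y)\ge(\sum_xa_x)^2$ for all real $a_x$. Take $a_x=\nu(x)e^{\phi(x)-x^\top Hx}$. Since $\lambda$ has mass one, Jensen's inequality gives

$$1\ge e^{-J}\Big(\sum_xa_x\Big)^2\ge\exp\Big(-J+2\sum_x\nu(x)\phi(x)-2\operatorname{tr}H\Big).$$

Let $\rho_i$ be an eigenvalue of $\rho$. The convex function $t\mapsto\iota(\sqrt t)+\rho_it/(2(1-\rho_i^2))$ is minimized at $t=2(1-\rho_i)$. Its minimum is $-\frac12\log(1-\rho_i^2)+\rho_i/(1+\rho_i)$. Apply this to the diagonal entries of $S^2$ in an eigenbasis of $\rho$, and use convexity of $\iota(\sqrt\cdot)$. We obtain

$$\mathcal I(\lambda)+\operatorname{tr}(QE_\lambda)\le J+2\operatorname{tr}H\le\operatorname{tr}\iota(S)+\operatorname{tr}(QS^2).\tag{12}$$

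The set of pairs $(r,E)$ with $r\ge\mathcal I(\lambda)$ and $E\succeq E_\lambda$ for some self-coupling $\lambda$ is closed and convex. Suppose it omits $(\operatorname{tr}\iota(S),S^2)$. Then a functional $ar+\operatorname{tr}(QE)$, with $a\ge0$ and $Q\succeq0$, is strictly larger on the set than at that point. The identity coupling excludes $a=0$, and (12) excludes $a>0$.

For general $\nu$, approximate $X\sim\nu$ in $L^2$ by its conditional expectations on finite partitions. Their covariances are $\preceq I$. The resulting couplings are tight, and any weak limit is a self-coupling of $\nu$. Relative entropy and the quantities $\mathbb E(a^\top(X-Y))^2$ are lower semicontinuous, so both bounds pass to the limit. □

## Appendix E. Proof of Proposition 1

By translation, assume that $\mu$ is centered.

**Step 1: quantization.** Partition $\mathbb R^n$ into cubes of side $\delta=s_R/\ell$. Replace each disturbance by its conditional mean in its cube. The new law $\bar\mu$ is centered, has covariance $\preceq I$, and has at most one atom in each cube. Apply the same map to the data. This changes the distance between the true and empirical laws by at most

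$$2\|L\|\delta\sqrt{nT}\le2\sqrt{2nk}\,s_R .$$

We now work with $\bar{\mathbb P}=\bar\mu^{\otimes T}$ and the quantized samples $y_i$.

**Step 2: coupling.** If $S=\sqrt2I$, let $\lambda$ be the independent self-coupling of $\nu=\bar\mu^{\otimes\ell}$. Otherwise, take $\lambda$ from Lemma 4. Let $(X,Y)\sim\lambda^{\otimes k}$, and define

$$\widetilde{\mathbb P}=\frac1N\sum_i\operatorname{Law}(X\mid Y=y_i).$$

The distance from the empirical law to $\widetilde{\mathbb P}$ is at most the average of the i.i.d. variables $\mathbb E[\|\Lambda(X-Y)\|\mid Y=y_i]$. Their second moments are at most $k\|LS\|_F^2$. By Chebyshev's inequality, their average exceeds $(1+N^{-1/4})\sqrt k\|LS\|_F$ with probability at most $N^{-1/2}$.

For the independent coupling, $\widetilde{\mathbb P}=\bar{\mathbb P}$ and the proof is complete. We continue with the other case.

**Step 3: information density.** Let $\jmath_b=\log[\lambda(X_b,Y_b)/(\nu(X_b)\nu(Y_b))]$ for block $b$, and put $\jmath=\sum_b\jmath_b$. Then

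$$\mathbb E\jmath\le T(R-2\gamma),\qquad\jmath_b\le-\log\nu(X_b),\qquad\mathbb Ee^{-\jmath_b}\le1 .$$

With $\beta=1/(n+1)$, Hölder's inequality over the atoms of $\bar\mu$ gives

$$\sum_x\bar\mu(x)^{1-\beta}\le\Big(\sum_x\bar\mu(x)(1+\|x\|^2)\Big)^{1-\beta}\Big(\sum_x(1+\|x\|^2)^{-n}\Big)^\beta\le c\,\delta^{-n\beta}.$$

Since $R\le T^{1/5}$, we have $\ell\log(1/\delta)\le cT^{9/20}$. Therefore

$$\mathbb Ee^{\beta|\jmath_b|}\le1+(c\,\delta^{-n\beta})^\ell\le\exp(c'T^{9/20}).$$

By Jensen's inequality, $\mathbb E\exp(|\jmath_b|/V)\le2$ for some $V\le cT^{9/20}$.

Put $\tau=T(R-\gamma)$. Bernstein's inequality for independent subexponential variables [19, Theorem 2.8.1] gives

$$\Pr\{\jmath>\tau\}\le2\exp\Big(-c\min\Big\{\frac{\gamma^2T^2}{kV^2},\frac{\gamma T}V\Big\}\Big)\le2\exp(-c'T^{7/20}).$$

**Step 4: soft covering.** We use the standard truncation argument [12]. For each atom $x$,

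$$\widetilde{\mathbb P}(x)/\bar{\mathbb P}(x)=\frac1N\sum_ie^{\jmath(x,y_i)}$$

has mean one. The part of this average with $\jmath\le\tau$ has variance at most $e^\tau/N=e^{-\gamma T}$. Bound the mean absolute deviation of the other part by twice its mean. Averaging over $x$ gives

$$\mathbb E\sum_x|\widetilde{\mathbb P}(x)-\bar{\mathbb P}(x)|\le e^{-\gamma T/2}+2\Pr\{\jmath>\tau\}.$$

Kantorovich duality gives $W^\Lambda(\widetilde{\mathbb P},\bar{\mathbb P})\le\|L\|\sum_x\|x\|\,|\widetilde{\mathbb P}(x)-\bar{\mathbb P}(x)|$. Since $\mathbb E\widetilde{\mathbb P}=\bar{\mathbb P}$, the Cauchy–Schwarz inequality yields

$$\mathbb EW^\Lambda(\widetilde{\mathbb P},\bar{\mathbb P})\le\|L\|\sqrt{2nT}\Big(\mathbb E\sum_x|\widetilde{\mathbb P}(x)-\bar{\mathbb P}(x)|\Big)^{1/2}\le\exp(-cT^{7/20})$$

for large $T$. We also have $s_R\ge\exp(-T^{1/5})$. By Markov's inequality, this distance exceeds $\sqrt{2nk}\,s_R$ with probability at most $\exp(-c'T^{7/20})$. Adding the three distance bounds proves the claim. □

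## Appendix F. Proof of Theorem 2

**Lower bounds.** Fix $p\in(0,1)$ and $\delta>0$. By (4), $r\le T(R+\delta)$ with probability tending to one. Theorem 1(a), Lemma 3 with $\ell=T$, and Lemma 1(2) then give

$$m\ge(1-p)(1-o(1))\sqrt T\,\Psi_R\,\Psi_\delta/\Psi_0$$

for all covering designs. Letting $p,\delta\to0$ proves (L) in part (a). For part (b), use the isotropic bound of Theorem 1(a), the uniform continuity of $\log s_R$, and $\|\Phi_T\|_{2,\infty}\to\max_j\|G_j\|_2$.

**Divisibility.** Let $\ell=\lceil T^{1/4}\rceil$, and round $T$ up to a multiple of $\ell$. This changes $T$ by a factor $1+o(1)$ and changes $R$ by $o(1)$. Given a metric $\bar\Lambda$ for the longer horizon, define

$$\|\Lambda x\|=\min_{x'}\|\bar\Lambda(x,x')\| ,$$

which is again a Mahalanobis norm. Extend the samples by independent disturbances. Coverage for $\bar\Lambda$ implies coverage for $\Lambda$, and by causality the margin does not increase. We may therefore assume $T=k\ell$.

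**Coverage of Algorithm 1.** Fix $\gamma$. Clearly $\|L\|^2\le2\ell$. If $R'=0$, Proposition 1 applies directly.

Otherwise, consider the function $u\mapsto\frac12\log(u+\frac14)-\iota(u^{-1/2})$. It equals $\frac12\log(u+\frac14)$ for $u\le\frac12$ and $\frac12\log(1-\frac1{16u^2})$ for $u\ge\frac12$, so it is nondecreasing. Since $S^{-2}\succeq S_0^{-2}$, monotonicity of eigenvalues gives

$$\operatorname{tr}\iota(S)-\operatorname{tr}\iota(S_0)\le\frac12\log\frac{\det(S_0^{-2}+I/4+s_R^{-2}\Pi)}{\det(S_0^{-2}+I/4)}\le\frac{\operatorname{rank}\Pi}2\log(1+4s_R^{-2}).$$

The right side is $O(1+R)=o(\ell)$. Hence $\operatorname{tr}\iota(S)\le\ell(R-2\gamma)$ for large $T$, and Proposition 1 applies again.

**Radius.** In both cases, $S^2\preceq S_0^2$ and $\operatorname{tr}(\Pi S^2)\le cs_R^2$. For $R'=0$, this follows from $S_0^2\succeq2I$ and $R\le3$. For $R'>0$, it follows from $S^{-2}\succeq s_R^{-2}\Pi$. Lemmas 3 and 1(2) now give

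$$\|LS\|_F^2\le\|L_0S_0\|_F^2+c\sqrt\ell\,s_R^2\le(1+o(1))\,\ell\,\Psi_{R'}^2 .$$

Thus (6) gives $\varepsilon\le(1+o(1))\sqrt T\,\Psi_{R'}$.

**Sensitivity.** Split $x\in\mathbb R^d$ into blocks $x_1,\dots,x_k$. The state entering block $b$ is $\sum_{b'<b}\mathsf A^{\ell(b-1-b')}\mathcal Rx_{b'}$. By stability and (5),

$$\|\Phi_Tx\|_\infty\le\max_b\|\Phi^\circ_\ell x_b\|_\infty+c\max_b\|\Pi x_b\| .$$

The rows of $\Phi_\ell^\circ$ have norm at most $\bar\sigma=\sup_\omega\|G(e^{i\omega})\|$. Step 2 of Algorithm 1 therefore gives

$$\|\Phi^\circ_\ell x_b\|_\infty\le(1+\bar\sigma^2/\ell)^{1/2}\|Lx_b\|,\qquad\|\Pi x_b\|\le\ell^{-1/4}\|Lx_b\| .$$

Hence $\|\Phi_T\Lambda^{-1}\|_{2,\infty}\le1+o(1)$. By Lemma 1(2),

$$m\le(1+o(1))\sqrt T\,\Psi_R\,\Psi_0/\Psi_{3\gamma}.$$

Letting $\gamma\to0$ sufficiently slowly proves (U) in part (a).

For part (b), apply Proposition 1 with $L=I$ and $S=s_{R'/n}I$. Since $s_R\le s_{R'/n}$, the radius is $(1+o(1))\sqrt{nT}\,s_{R'/n}$. Again let $\gamma\to0$ slowly. □

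## Appendix G. Proof of Proposition 2

The singular values of $\Phi$ are

$$\sigma_j=\Big(2\sin\frac{(2j-1)\pi}{4T+2}\Big)^{-1}\ge\frac T{\pi j},\qquad1\le j\le T .$$

Since $N\ge T^2$, the mean of $\Delta$ is bounded. Thus $r\le T^{o(1)}$ in Theorem 1(a), with probability tending to one. The isotropic lower bound follows from $s_{r/T}\to\sqrt2$ and $\|\Phi\|_{2,\infty}=\sqrt T$.

For general metrics, fix a small $\delta>0$. If $\sum_j\iota(s_j)\le r$, then at most $r/\iota(\sqrt2-\delta)\le T^{o(1)}$ of the $s_j$ lie below $\sqrt2-\delta$. Lemma 2 with uniform weights gives

$$\Gamma_r(\Phi)\ge\frac{\sqrt2-\delta}{\sqrt T}\sum_{T^{o(1)}<j\le T}\frac T{\pi j}=(1-o(1))\frac{\sqrt2-\delta}\pi\sqrt T\log T .$$

Let $p,\delta\to0$ to obtain (L).

For (U), the independent coupling and Chebyshev's inequality, as in Appendix E, show that $\varepsilon=(1+N^{-1/4})\sqrt2\|\Lambda\|_F$ covers $\mathbb P$ with probability at least $1-N^{-1/2}$. This holds for every fixed $\Lambda$ and every $\mu\in\mathcal P$. The choice $\Lambda=I$ gives the isotropic claim.

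For the other claim, use the square-root factorization [15]. Write $\Phi=Z^2$, where $Z$ is lower triangular Toeplitz with coefficients $z_j=4^{-j}\binom{2j}j$. For $j\ge1$ we have $z_j\le(\pi j)^{-1/2}$, so

$$a_T:=\sum_{j=0}^{T-1}z_j^2\le\pi^{-1}\log T+2 .$$

With $\Lambda=(Z^\top Z)^{1/2}$, we have $\|\Lambda\|_F\le\sqrt{Ta_T}$ and $\|\Phi\Lambda^{-1}\|_{2,\infty}=\|Z\|_{2,\infty}=\sqrt{a_T}$. The margin is therefore at most $(1+o(1))(\sqrt2/\pi)\sqrt T\log T$. □
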